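# The Price of Departing from Information-Directed Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A top-two algorithm proposes two arms and tosses a coin to decide which one to sample. You, Qin, Wang and Yang (2023) introduced a particular coin, information-directed selection (IDS). We determine the cost of using a different one in Gaussian best-$k$-arm identification. For every rule that is monotone in the ratio of the two candidates' sample counts, the worst-case ratio of its asymptotic sample complexity to the optimum is exactly the inverse square of the smallest Bhattacharyya coefficient between its coin and the IDS coin. In particular, the best such rule with $M$ coins loses exactly a factor $\sec^2(\pi/(4M))$. Even without monotonicity, optimality for best-arm identification with three and four arms forces the IDS formula. Finally, a single coin tuned to satisfy the overall balance condition is optimal for $k=1$, but we show that it loses a factor $\Theta(k^{1/4})$ in the worst case.

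## 1 Introduction

In best-$k$-arm identification, a learner samples $K$ arms sequentially and must name the $k$ arms with the largest means, with error probability at most $\delta$. Top-two algorithms (Russo, 2020) divide each round into two steps. The first proposes a *leader* and a *challenger*. The second, the *selection step*, decides which of them to sample.

Several selection rules are in use. The original one plays the leader with a fixed probability $\beta$. Gap-based algorithms play the less sampled candidate. You et al. (2023) derived IDS from the KKT conditions of the optimal allocation problem, and proved that top-two Thompson sampling (TTTS) with IDS is asymptotically optimal for Gaussian rewards and $k=1$. They also gave a numerical example with $k=2$ in which a fixed coin misses the optimum, even though $\beta$ is the optimal share of the top arms.

The relative loss in that example is about $10^{-7}$. This leaves open how much the precise form of IDS matters. A simpler rule might be optimal as well, or a tuning method that works for $k=1$ might remain nearly optimal for all $k$.

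**Our contributions.** We prove matching upper and lower bounds for every monotone selection rule. Let $r$ be the probability with which IDS would play the leader, and suppose that a rule plays it with probability $h(r)$, where $h$ is nondecreasing. Its worst-case loss factor is exactly

$$\sup_{0<r<1}\Big(\sqrt{r\,h(r)}+\sqrt{(1-r)(1-h(r))}\Big)^{-2}$$

(Theorem 2). This gives sharp lower bounds for rules that use finitely many coins, are deterministic, or are bounded away from $0$ and $1$ (Corollary 3). The main technical step is a global convergence theorem that holds for all $k$ and all such rules, including discontinuous ones (Theorem 1).

We add two further negative results. First, the optimality theorem of You et al. characterizes IDS already for $k=1$ and $K\le4$, with no monotonicity assumption (Theorem 4). Second, tuning $\beta$ to satisfy overall balance loses a factor of order $k^{1/4}$ in the worst case, and this exponent is sharp (Theorem 5).

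**Related work.** For $k=1$, the limit of a top-two algorithm with a fixed coin is known, and a fair coin loses at most a factor of two (Russo, 2020; Qin et al., 2017; Shang et al., 2020; Jourdan et al., 2022). Algorithms that enforce overall balance are optimal in that case (Chen and Ryzhov, 2023; Bandyopadhyay et al., 2024). Qin and You (2023) extend the optimality of IDS to thresholding and $\varepsilon$-best-arm identification.

For $k>1$, Gao and Chen (2015) build an algorithm on the balance conditions. Zhang et al. (2023) prove optimality of their policy when those conditions have a unique solution. Shi et al. (2023) show that tuned TTTS satisfies a necessary condition for optimality. Goldberger and Rudi (2026) obtain half the optimal posterior exponent with a different algorithm. To our knowledge, no earlier work gives the loss of a general selection rule, or an unbounded loss for balanced tuning.

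Several ideas in our proofs come from elsewhere. Charging rounds to under-sampled arms is as in Kalyanakrishnan et al. (2012). Bandyopadhyay et al. (2024) study a top-two method through a fluid model. Our comparison of two allocations on the set where they differ most resembles the decomposition argument for matching markets of Demange and Gale (1985). Theorem 2 has the form of a price-of-anarchy bound that is attained on the simplest instances, as in Roughgarden (2003).

## 2 Preliminary

**Problem formulation.** Arm $a\in[K]$ yields independent $N(\theta_a,1)$ rewards, and $1\le k<K$. As in Theorem 6 of You et al. (2023), an *instance* $\theta$ has distinct means. Let $I$ be the set of the $k$ best arms and $J$ its complement. Unless stated otherwise, a *pair* is an element $(i,j)$ of $I\times J$. For $n\in(0,\infty)^K$, write $|n|=\sum_an_a$ and

$$c_{ij}=\frac{(\theta_i-\theta_j)^2}{2},\qquad C_{ij}(n)=\frac{c_{ij}}{1/n_i+1/n_j},\qquad \Gamma(n)=\min_{(i,j)}C_{ij}(n).$$

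A pair is *binding* at $n$ if $C_{ij}(n)=\Gamma(n)$. Our benchmark is

$$T^*(\theta)=\min\{|n|:\Gamma(n)\ge1\}.$$

Every $\delta$-correct algorithm has $\liminf_{\delta\to0}\mathbb E[\tau_\delta]/\log(1/\delta)\ge T^*$, where $\tau_\delta$ is its number of samples (Garivier and Kaufmann, 2016; You et al., 2023).

**Generic top-two algorithm.** Each arm is first played once. At time $t\ge K$, let $N_{t,a}$ and $\hat\theta_{t,a}$ be the count and the empirical mean of arm $a$, and let $\Pi_t=\bigotimes_aN(\hat\theta_{t,a},1/N_{t,a})$. Round $t$ of TTTS is as follows.

1. Draw a mean vector from $\Pi_t$, and let $S_t$ be its top-$k$ set.
2. Redraw until the top-$k$ set $S_t'$ differs from $S_t$. Take any leader $i_t\in S_t\setminus S_t'$ and any challenger $j_t\in S_t'\setminus S_t$.
3. Play $i_t$ with probability $h_t$, and $j_t$ otherwise.

The sampling does not depend on $\delta$, and we regard it as running forever. Let $Z_t$ be $\Gamma(N_t)$ computed with $\hat\theta_t$ in place of $\theta$. The algorithm reports the empirical top-$k$ set at

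$$\tau_\delta=\inf\{t:Z_t>\log(K^2t^4/\delta)\}.$$

A union bound over two arms and their counts shows that it is $\delta$-correct. Any threshold $\log(Ct^\alpha/\delta)$ gives the same limits below.

**Selection rules.** Put $r_{ij}(n)=n_j/(n_i+n_j)$. The *rule* $h:(0,1)\to[0,1]$ sets $h_t=h(r_{i_tj_t}(N_t))$. We call it a *monotone rule* if it is nondecreasing and is neither identically $0$ nor identically $1$. Under such a rule, a candidate is no less likely to be played when it falls further behind its rival.

IDS is $h(r)=r$, and a fixed coin is $h\equiv\beta$. Playing the less sampled candidate, as in Gabillon et al. (2012), is $h(r)=\mathbf 1\{r>1/2\}$. To handle jumps we write $H(r)=[h(r-),h(r+)]$.

## 3 Equilibrium conditions for monotone selection

Suppose that in the long run the pair $(i,j)$ is proposed at rate $\mu_{ij}$, and its leader is played in a fraction $q_{ij}$ of those rounds. This suggests the following conditions.

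**Definition 1 (Equilibrium).** A vector $n\in(0,\infty)^K$ with $\Gamma(n)=1$ is an *equilibrium* of a monotone rule $h$ if there are $\mu_{ij}\ge0$ and $q_{ij}\in H(r_{ij}(n))$ such that

$$n_i=\sum_{j\in J}\mu_{ij}q_{ij}\quad(i\in I),\qquad n_j=\sum_{i\in I}\mu_{ij}(1-q_{ij})\quad(j\in J),\tag{1}$$

and $\mu_{ij}=0$ unless $(i,j)$ is binding at $n$.

Summing (1) gives $\sum\mu_{ij}=|n|$. For IDS these are the KKT conditions in Theorem 5 of You et al. (2023). For a general rule we have no objective function to work with, but the conditions still determine the limit.

**Theorem 1 (Convergence).** *For every instance, each monotone rule $h$ has a unique equilibrium $n^h$. Put $T_h=|n^h|$. Under TTTS with the rule $h$,*

$$\frac{N_t}{t}\to\frac{n^h}{T_h}\quad\text{a.s.},\qquad \frac{\tau_\delta}{\log(1/\delta)}\to T_h\quad\text{a.s. and in }L^1.$$

*Under an arbitrary selection step, the two almost sure limits hold with $h\equiv\beta$ on the event that $h_t$ converges to some $\beta\in(0,1)$.*

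The proof is in Appendix A. We write $n^\beta$ and $T_\beta$ when $h\equiv\beta$.

**Remark 1 (What a fixed coin optimizes).** In the variables $1/n_a$, the equilibrium conditions for $h\equiv\beta$ are the KKT conditions of the convex program

$$\min\Big\{\frac1\beta\sum_{i\in I}\log n_i+\frac1{1-\beta}\sum_{j\in J}\log n_j:\ \Gamma(n)\ge1\Big\}.$$

Thus a fixed coin minimizes a weighted product of the sample sizes, whereas $T^*$ minimizes their sum. This is proportional fairness in the sense of Kelly (1997).

**Example 1.** In Example 3 of You et al. (2023), simulations approach a suboptimal allocation $p'$ with binding pairs $(1,3),(1,4),(2,4),(2,5)$. Up to rounding, $p'$ satisfies (1) with $q_{ij}=\beta\approx0.4557$ and weights $0.4016,\,0.0778,\,0.2943,\,0.2263$. Their simulated limit is therefore the normalized equilibrium.

## 4 Lower bounds for selection and tuning

### 4.1 The exact price of a selection rule

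Define the *price* of a monotone rule by

$$\rho(h)=\sup_{K,k,\theta}\frac{T_h(\theta)}{T^*(\theta)}.$$

Let $\varphi(x)=\arcsin\sqrt x$. The squared Bhattacharyya coefficient of two coins is

$$F(q,r)=\Big(\sqrt{qr}+\sqrt{(1-q)(1-r)}\Big)^2=\cos^2\big(\varphi(q)-\varphi(r)\big).$$

**Theorem 2 (Exact price).** *For every monotone rule,*

$$\rho(h)=\sup_{0<r<1}\frac1{F(h(r),r)}.$$

*The price is approached by small perturbations of the mean vectors $(1,\dots,1,0,\dots,0)$.*

Every round spent on a pair is, in effect, worth at least $F(q_{ij},r_{ij})$ optimal rounds. Conversely, choosing $k/(K-k)$ steers the algorithm to the value of $r$ at which the rule is worst. For IDS and the fair coin, the formula returns the expected values $1$ and $2$. It also gives the cost of each natural simplification of IDS.

**Corollary 3 (Sharp lower bounds).** *Let $h$ be a monotone rule.*

1. *We have $\rho(h)\ge\big(1-\sup_r|h(r)-r|^2\big)^{-1}$. Hence IDS is the only monotone rule with price $1$.*
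2. *If $h$ takes at most $M$ values, then $\rho(h)\ge\sec^2(\pi/(4M))$, and some such rule attains this bound.*
3. *If $h$ takes values in $\{0,1\}$, then $\rho(h)\ge2$. Playing the less sampled candidate attains this bound.*
4. *If $h$ takes values in $[\varepsilon,1-\varepsilon]$, then $\rho(h)\ge1/(1-\varepsilon)$. IDS clipped to this interval attains this bound.*

For $M=1,2,3,4$, the bound in part 2 is approximately $2,\ 1.172,\ 1.072,\ 1.040$. The best rule with two coins plays the less sampled candidate with probability $\cos^2(\pi/8)\approx0.854$. The proofs are in Appendix B.

### 4.2 Uniqueness for Gaussian best-arm identification

Theorem 2 assumes monotonicity, and its lower bound may need many arms. Neither is needed to single out IDS.

**Theorem 4 (Uniqueness).** *Let $h:(0,1)\to[0,1]$ have at most countably many discontinuities. Suppose that TTTS with the rule $h$ satisfies*

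$$\limsup_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\log(1/\delta)}\le T^*$$

*on every instance with $k=1$ and $K\in\{3,4\}$. Then $h(r)=r$ at every continuity point $r<1/2$.*

Only values $r<1/2$ occur at the optimal allocations of these instances, because the best arm receives the most samples. The proof is in Appendix C.

### 4.3 The price of overall balance

A fixed coin can also be tuned to the instance. The optimal allocation satisfies the *overall balance* condition

$$\sum_{i\in I}n_i^2=\sum_{j\in J}n_j^2\tag{2}$$

(You et al., 2023, Proposition 4). Call $\beta\in(0,1)$ *balanced* if $n^\beta$ satisfies (2). For $k=1$, a balanced coin is optimal. You et al. warn that algorithms relying on (2) are likely to fail for $k>1$. For tuned coins, we determine the order of that failure.

**Theorem 5 (Balanced tuning).**

1. *Every instance has a balanced $\beta$, and every balanced $\beta$ satisfies $T_\beta\le32\min\{k,K-k\}^{1/4}\,T^*$.*
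2. *For every $k\ge2$, there is an instance with $K=3k-2$ and means in $[-4,4]$ on which every balanced $\beta$ satisfies $T_\beta\ge k^{1/4}\,T^*/24$.*

The proof is in Appendix D.

**Remark 2 (Adaptive tuning).** Consider any procedure whose coin converges almost surely to a limit in $(0,1)$ and whose sampling proportions satisfy (2) in the limit. It may even know $\theta$. By Theorem 1 and Fatou's lemma, on the instance of part 2 it has

$$\liminf_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\log(1/\delta)}\ge\frac{k^{1/4}}{24}\,T^*.$$

Such tuning is worse than an untuned fair coin by an unbounded factor as $k$ grows.

## 5 Conclusion

Among monotone rules, every departure from IDS has a cost, and the cost is determined by the largest angle between the rule's coin and the IDS coin. Tuning a single coin by overall balance has a cost that grows polynomially in $k$.

Our results assume Gaussian rewards and distinct means. Theorem 5 concerns coins that converge. It does not cover procedures that switch between $h_t=0$ and $h_t=1$ according to the current sign of the imbalance. The price of those procedures, and the analogue of Theorem 2 for other exponential families, are left open here.

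## References

- Bandyopadhyay, A., Juneja, S., and Agrawal, S. (2024). Optimal top-two method for best arm identification and fluid analysis. arXiv:2403.09123.
- Chen, Y. and Ryzhov, I. O. (2023). Balancing optimal large deviations in sequential selection. *Management Science*.
- Demange, G. and Gale, D. (1985). The strategy structure of two-sided matching markets. *Econometrica*.
- Gabillon, V., Ghavamzadeh, M., and Lazaric, A. (2012). Best arm identification: A unified approach to fixed budget and fixed confidence. *NeurIPS*.
- Gao, S. and Chen, W. (2015). A note on the subset selection for simulation optimization. *Winter Simulation Conference*.
- Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*.
- Goldberger, M. and Rudi, N. (2026). A simple and general approach to top-$k$ selection. arXiv:2610.26407.
- Jourdan, M., Degenne, R., Baudry, D., de Heide, R., and Kaufmann, E. (2022). Top two algorithms revisited. *NeurIPS*.
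- Kalyanakrishnan, S., Tewari, A., Auer, P., and Stone, P. (2012). PAC subset selection in stochastic multi-armed bandits. *ICML*.
- Kelly, F. (1997). Charging and rate control for elastic traffic. *European Transactions on Telecommunications*.
- Qin, C., Klabjan, D., and Russo, D. (2017). Improving the expected improvement algorithm. *NeurIPS*.
- Qin, C. and You, W. (2023). Dual-directed algorithm design for efficient pure exploration. arXiv:2310.19319.
- Roughgarden, T. (2003). The price of anarchy is independent of the network topology. *Journal of Computer and System Sciences*.
- Russo, D. (2020). Simple Bayesian algorithms for best-arm identification. *Operations Research*.
- Shang, X., de Heide, R., Kaufmann, E., Ménard, P., and Valko, M. (2020). Fixed-confidence guarantees for Bayesian best-arm identification. *AISTATS*.
- Shi, X., Peng, Y., and Zhang, G. (2023). Top-two Thompson sampling for contextual top-$m_c$ selection problems. arXiv:2306.17704.
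- You, W., Qin, C., Wang, Z., and Yang, S. (2023). Information-directed selection for top-two algorithms. *COLT*. arXiv:2205.12086.
- Zhang, G., Peng, Y., Zhang, J., and Zhou, E. (2023). Asymptotically optimal sampling policy for selecting top-$m$ alternatives. arXiv:2111.15172.

# Appendix

## A Proof of Theorem 1

We first show that TTTS eventually proposes only nearly binding pairs, and that $\Gamma(N_t)$ grows linearly. We then construct an equilibrium and show that every scaling limit of the counts follows it.

### A.1 Preliminary

For any two distinct arms $a,b$, put

$$z_{t,ab}=\frac{\theta_a-\theta_b}{\sqrt{1/N_{t,a}+1/N_{t,b}}},$$

and define $\hat z_{t,ab}$ in the same way from $\hat\theta_t$. The quantity $z_t=\min_{I\times J}z_{t,ij}=\sqrt{2\Gamma(N_t)}$ is nondecreasing in $t$. Let $e_a$ be the unit vectors, and put

$$\psi_t=h_te_{i_t}+(1-h_t)e_{j_t},\qquad \Psi_t=N_K+\sum_{s=K}^{t-1}\psi_s.$$

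For a horizon $T$, write $L=\log T$. Let $\mathcal E_T$ be the event that the following hold for all $K\le t\le T$:

- **(a)** $|\hat\theta_{t,a}-\theta_a|\le L/\sqrt{N_{t,a}}$ for every arm $a$.
- **(b)** $|N_{t,a}-\Psi_{t,a}|\le L\sqrt T$ for every arm $a$.
- **(c)** Either $S_t=I$ and $z_{t,i_tj_t}\le z_t+5L$, or $z_t\le3L$ and $|z_{t,i_tj_t}|\le5L$.

Property (a) implies $|\hat z_{t,ab}-z_{t,ab}|\le2L$.

**Lemma 6.** *Under any selection step, $\mathbb P(\mathcal E_T^c)=O(Te^{-L^2/2})$. In particular, these probabilities are summable.*

*Proof.* Gaussian tail bounds give (a), and Azuma's inequality gives (b), each with a union bound.

For (c), condition on a history for which (a) holds at time $t$. Let $Q$ be the standard Gaussian tail function. A draw from $\Pi_t$ puts $b$ above $a$ with probability $Q(\hat z_{t,ab})$. We use the inequality $Q(x+y)\le Q(x)e^{-y^2/2}$ for $x,y\ge0$.

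Except with probability $K^2e^{-L^2/2}$, the first draw puts $a$ above $b$ whenever $z_{t,ab}>3L$. In that case $z_{t,i_tj_t}\ge-3L$, and $S_t\ne I$ implies $z_t\le3L$.

Put $y=z_t$ if $S_t=I$, and $y=0$ otherwise. Some $a\in S_t$ and $b\notin S_t$ satisfy $z_{t,ab}\le y$. A new draw therefore has a different top set with probability at least $Q(y+2L)$. The accepted draw puts $j_t$ above $i_t$. Hence a given $(a,b)$ with $z_{t,ab}>y+5L$ is proposed with probability at most

$$\frac{Q(y+3L)}{Q(y+2L)}\le e^{-L^2/2}.$$

A union bound over $a$, $b$ and $t$ completes the proof. ∎

### A.2 Sufficient exploration

A monotone rule has $h(0+)<1$ and $h(1-)>0$. So there is $\varepsilon>0$ with the following property.

> **(P)** For all $n_i,n_j>0$ and $q\in H(r_{ij}(n))$, the distribution $qe_i+(1-q)e_j$ gives mass at least $\varepsilon$ to the arms $a\in\{i,j\}$ with $n_a\le\min\{n_i,n_j\}/\varepsilon$.

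Indeed, both arms qualify when their counts are within a factor $1/\varepsilon$. Otherwise $r_{ij}$ is close to $0$ or $1$, and the less sampled arm has mass at least $\varepsilon$ once $\varepsilon$ is small enough.

**Lemma 7.** *Under a monotone rule, there is $c_0>0$ such that $\Gamma(N_T)\ge c_0T$ on $\mathcal E_T$ for all large $T$.*

*Proof.* Let $\Delta=\min_{a\ne b}|\theta_a-\theta_b|$. By (c), every round $t\le T$ has $|z_{t,i_tj_t}|\le z_T+5L$. Therefore

$$\min\{N_{t,i_t},N_{t,j_t}\}\le x:=2(z_T+5L)^2/\Delta^2.$$

By (P), each $\psi_t$ gives mass at least $\varepsilon$ to arms with $N_{t,a}\le x/\varepsilon$. By (b), the total mass that an arm receives before time $T$ while its count is this small is at most $x/\varepsilon+1+L\sqrt T$. Hence

$$\varepsilon(T-K)\le K\big(x/\varepsilon+1+L\sqrt T\big).$$

For large $T$, this forces $z_T^2=2\Gamma(N_T)$ to be at least a constant multiple of $T$. ∎

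By the Borel–Cantelli lemma, almost surely, for all large $t$,

$$\Gamma(N_t)\ge c_0t,\qquad S_t=I,\qquad C_{i_tj_t}(N_t)\le\Gamma(N_t)+o(t),\qquad N_t-\Psi_t=o(t).\tag{3}$$

The proof of Lemma 7 is pathwise. On a path where $h_t\to\beta\in(0,1)$, it applies with $\varepsilon=\min\{\beta,1-\beta\}/2$ after finitely many rounds are discarded. So (3) also holds almost surely on that event, with a random $c_0>0$.

### A.3 Existence and structure of equilibria

**Lemma 8.** *Every monotone rule has an equilibrium.*

*Proof.* For a positive probability vector $p$, let $\Phi(p)$ be the convex hull of the vectors $qe_i+(1-q)e_j$, where $(i,j)$ is binding at $p$ and $q\in H(r_{ij}(p))$. This correspondence has nonempty convex values and a closed graph. For $0<\eta<1/2$, Kakutani's theorem on the set $\{p:\min_ap_a\ge\eta/K\}$ gives a point

$$p\in(1-\eta)\Phi(p)+\eta\mathbf 1/K.$$

A binding pair has $\min\{p_i,p_j\}\le2\Gamma(p)/c_{ij}$. By (P), the arms with $p_a\le2\Gamma(p)/(\varepsilon\min c_{ij})$ carry total mass at least $\varepsilon/2$. Thus $\Gamma(p)$ is bounded below uniformly in $\eta$, and so is $\min_ap_a\ge\Gamma(p)/\max c_{ij}$.

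A limit point as $\eta\to0$ satisfies $p\in\Phi(p)$. Since $H(r)$ is an interval, terms belonging to the same pair can be merged. Then $p/\Gamma(p)$ is an equilibrium. ∎

The next lemma is the usual exchange argument for quadratic transport costs.

**Lemma 9.** *The binding pairs at any $n$ form a forest.*

*Proof.* Normalize so that $\Gamma(n)=1$. Then $1/n_i+1/n_j\le c_{ij}$, with equality on binding pairs. If $(i,j)$ and $(i',j')$ are binding, it follows that $c_{ij}+c_{i'j'}\le c_{ij'}+c_{i'j}$. Equivalently,

$$(\theta_i-\theta_{i'})(\theta_j-\theta_{j'})\ge0.$$

Suppose there is a cycle, and let $i$ be its arm with the largest mean. Let $j,j'$ be the neighbors of $i$ on the cycle, with $\theta_j<\theta_{j'}$, and let $i'$ be the other neighbor of $j'$. The pairs $(i,j)$ and $(i',j')$ violate the inequality. ∎

### A.4 Convergence of the proportions

Fix a path satisfying (3). Fix also any equilibrium $n'$, with associated $\mu'$ and $q'$.

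**Step 1: scaling limits.** Set $N_t=N_K$ for $t<K$, and consider the following functions of $s\in[0,1]$:

$$\frac{N_{\lfloor sT\rfloor}}T,\qquad \frac1T\sum_{K\le t<sT}\mathbf 1\{(i_t,j_t)=(i,j)\},\qquad \frac1T\sum_{K\le t<sT}h_t\mathbf 1\{(i_t,j_t)=(i,j)\}.$$

By the Arzelà–Ascoli theorem, every sequence $T\to\infty$ has a subsequence along which they converge uniformly to nondecreasing Lipschitz functions $x$, $M_{ij}$ and $P_{ij}$. We have $|x(s)|=s$ and $\ell(s):=\Gamma(x(s))\ge c_0s$. The vector $n(s)=x(s)/\ell(s)$ is locally Lipschitz on $(0,1]$, and

$$\Gamma(n(s))=1,\qquad \frac1{\max c_{ij}}\le n_a(s)\le\frac1{c_0}.\tag{4}$$

If a pair is not binding at $n(s)$, then (3) shows that $M_{ij}$ is constant near $s$.

Next, let $r=r_{ij}(n(s))$ and let $\eta>0$ be small. Near $s$, each increment of $P_{ij}$ lies between $h(r-\eta)$ and $h(r+\eta)$ times the corresponding increment of $M_{ij}$. The same holds with $h\equiv\beta$ when $h_t\to\beta$.

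Hence, for almost every $s$, there are $\mu_{ij}=\dot M_{ij}\ge0$, supported on the pairs binding at $n(s)$, and $q_{ij}\in H(r_{ij}(n(s)))$ such that

$$\dot x_i=\sum_j\mu_{ij}q_{ij},\qquad \dot x_j=\sum_i\mu_{ij}(1-q_{ij}).\tag{5}$$

**Step 2: the arms with the largest deviation.** Define

$$d_i=\frac1{n_i}-\frac1{n_i'}\quad(i\in I),\qquad d_j=\frac1{n_j'}-\frac1{n_j}\quad(j\in J),\qquad D=\max_ad_a.$$

Fix $s\in(0,1)$ at which (5) holds, the functions $\ell$, $n$ and $D$ are differentiable, and $D>0$. Let $A=\{a:d_a=D\}$. For $a\in A$, the function $D-d_a$ has a minimum at $s$, so $\dot d_a=\dot D$.

For every pair,

$$d_i-d_j=\Big(\frac1{n_i}+\frac1{n_j}\Big)-\Big(\frac1{n_i'}+\frac1{n_j'}\Big).$$

Each bracket is at most $c_{ij}$, with equality exactly when the pair is binding at the corresponding vector. This gives three facts.

- **(i)** If $i\in A$ and $(i,j)$ is binding at $n'$, then $j\in A$.
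- **(ii)** If $j\in A$ and $(i,j)$ is binding at $n$, then $i\in A$.
- **(iii)** A pair with both arms in $A$ is binding at $n$ if and only if it is binding at $n'$.

Let $E$ be the set of binding pairs with both arms in $A$. On $E$ we have $n_i<n_i'$ and $n_j>n_j'$, so $r_{ij}(n)>r_{ij}(n')$. Monotonicity of $h$ gives

$$q_{ij}\ge q_{ij}'\qquad\text{on }E.\tag{6}$$

**Step 3: weights.** There is a probability vector $b$ on $A$ with

$$b_iq_{ij}'=b_j(1-q_{ij}')\qquad\text{on }E.\tag{7}$$

If all $q_{ij}'$ lie in $(0,1)$, Lemma 9 lets us assign positive weights successively along each tree and then normalize. In general, approximate $q'$ by such values and take a limit point of the resulting probability vectors.

Define the linear form $\Lambda(y)=\sum_{i\in A\cap I}b_iy_i-\sum_{j\in A\cap J}b_jy_j$. By (1), (i) and (7),

$$\Lambda(n')\le\sum_E\mu_{ij}'\big(b_iq_{ij}'-b_j(1-q_{ij}')\big)=0.$$

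By (5), (ii), (6) and (7),

$$\Lambda(\dot x)\ge\sum_E\mu_{ij}\big(b_iq_{ij}-b_j(1-q_{ij})\big)\ge0.$$

**Step 4: contraction.** The identities $d_a=D$ and $\dot d_a=\dot D$ on $A$ give

$$\Lambda(n)=\Lambda(n')-D\sum_{a\in A}b_an_an_a',\qquad \Lambda(\dot n)=-\dot D\sum_{a\in A}b_an_a^2.$$

Since $\dot x=\dot\ell\,n+\ell\,\dot n$ and $\dot\ell\ge0$, Step 3 yields

$$0\le-\dot\ell D\sum_{a\in A}b_an_an_a'-\ell\dot D\sum_{a\in A}b_an_a^2.$$

Put $\kappa=c_0\min_an_a'$. By (4), $n_a'\ge\kappa n_a$. Therefore $\ell\dot D\le-\kappa\dot\ell D$ for almost every $s$ with $D(s)>0$.

It follows that $\ell^\kappa\max\{D,0\}$ is nonincreasing on $(0,1]$. It tends to $0$ as $s\to0$, because $D$ is bounded and $\ell(s)\to0$. So $d_a\le0$ for all $a$ and $s$.

Now exchange the roles of $I$ and $J$, replacing $q$ by $1-q$ and $h(r)$ by the monotone rule $1-h(1-r)$. The same argument gives $d_a\ge0$. Thus $n(s)=n'$, and $x(1)=n'/|n'|$.

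Every subsequential limit is the same, so $N_t/t\to n'/|n'|$. Since $n'$ was an arbitrary equilibrium and $\Gamma(n')=1$, the equilibrium is unique.

### A.5 Completing the proof

Almost surely $\hat\theta_t\to\theta$, so $Z_t/t\to1/T_h$. Also $\tau_\delta\to\infty$ as $\delta\to0$. Comparing $Z_t$ with the threshold at times $\tau_\delta-1$ and $\tau_\delta$ gives $\tau_\delta/\log(1/\delta)\to T_h$ almost surely.

Under a monotone rule, Lemma 7 shows that on $\mathcal E_T$, for large $T$, the empirical top set is $I$ and

$$Z_T\ge(z_T-2L)^2/2\ge c_0T/2.$$

Hence $\mathbb P(\tau_\delta>T)\le\mathbb P(\mathcal E_T^c)$ whenever $T$ exceeds both a fixed constant and $4\log(1/\delta)/c_0$. By Lemma 6, $\mathbb E\big[(\tau_\delta-4\log(1/\delta)/c_0)^+\big]$ is bounded uniformly in $\delta$. Together with bounded convergence, this gives convergence in $L^1$. ∎

## B Proofs of Theorem 2 and Corollary 3

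### B.1 Upper bound

Let $f_*=\inf_rF(h(r),r)$. It is positive, because $F(q,r)$ vanishes only at $(0,1)$ and $(1,0)$, while $h(0+)<1$ and $h(1-)>0$. Since $\sqrt F$ is continuous and is concave in $q$, we have $F(q,r)\ge f_*$ for all $q\in H(r)$.

Let $n=n^h$, and let $n^*$ attain $T^*$. For a pair binding at $n$, write $r=r_{ij}(n)$ and $q=q_{ij}$. Then $rn_i=(1-r)n_j=1/c_{ij}$, so

$$r\frac{n_i}{n_i^*}+(1-r)\frac{n_j}{n_j^*}=\frac{1/n_i^*+1/n_j^*}{c_{ij}}\le1.$$

By the Cauchy–Schwarz inequality,

$$q\frac{n_i^*}{n_i}+(1-q)\frac{n_j^*}{n_j}\ge F(q,r)\ge f_*.$$

Multiply by $\mu_{ij}$ and sum over pairs. By (1), the left side sums to $|n^*|$. Hence $T^*\ge f_*T_h$.

### B.2 Limits with tied means

Definition 1 and $T^*$ make sense whenever $\min_I\theta_i>\max_J\theta_j$, even if some means are tied. We use three observations about this larger class.

1. In any equilibrium, arms with equal means have equal coordinates. By (1), every arm lies in a binding pair. So $1/n_i=\min_j(c_{ij}-1/n_j)$, which depends on $i$ only through $\theta_i$. The same applies to $J$.
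2. Suppose that mean vectors converge within this class, and take a bounded sequence of corresponding equilibria. Every limit point is an equilibrium for the limiting means. Indeed, the coordinates are bounded away from zero, $\mu$ and $q$ are bounded, and $H$ has a closed graph. This remains true for fixed coins that vary and converge in $(0,1)$.
3. $T^*$ is continuous in $\theta$, because it is monotone and homogeneous in the numbers $c_{ij}$.

### B.3 Lower bound

Consider the set

$$\mathcal G=\{(r,q)\in(0,1)^2:q\in H(r)\}.$$

It is a nonempty open arc of the graph of $h$ with its jumps filled in. The function

$$g(r,q)=\frac{rq}{(1-r)(1-q)}$$

is continuous and strictly increasing along this arc. So $g$ is injective on $\mathcal G$, and the points where it is rational are dense.

Take such a point $(r,q)$, and write $g(r,q)=k/k'$ with positive integers $k,k'$. Let $\theta^0$ have $k$ means equal to $1$ and $k'$ means equal to $0$. All $c_{ij}$ equal $1/2$, and minimizing $|n|$ gives

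$$T^*(\theta^0)=2\big(\sqrt k+\sqrt{k'}\big)^2.$$

Choose instances with distinct means that converge to $\theta^0$. Their equilibria are bounded by Section B.1. A subsequence therefore converges to an equilibrium $n$ for $\theta^0$, which takes a common value $n_I$ on $I$ and a common value $n_J$ on $J$.

Let $\bar r=n_J/(n_I+n_J)$, and let $\bar q\in H(\bar r)$ be the $\mu$-weighted average of the $q_{ij}$. Summing (1) gives

$$kn_I=\bar q\,|n|,\qquad k'n_J=(1-\bar q)|n|.$$

Thus $(\bar r,\bar q)\in\mathcal G$ and $g(\bar r,\bar q)=k/k'$. By injectivity, $(\bar r,\bar q)=(r,q)$.

Since $\Gamma(n)=1$, we have $n_I=2/r$ and $n_J=2/(1-r)$. It follows that $2k=qr|n|$ and $2k'=(1-q)(1-r)|n|$. Therefore

$$T^*(\theta^0)=F(q,r)\,|n|,$$

and $\rho(h)\ge1/F(q,r)$. By density and continuity, this bound holds on the closure of $\mathcal G$.

It remains to treat points with $h(r)\in\{0,1\}$. If $h(r)=0$, let $r_0=\sup\{r':h(r')=0\}<1$. Then $(r_0,0)$ is an endpoint of $\mathcal G$, and $F(0,r)=1-r\ge F(0,r_0)$. The case $h(r)=1$ is symmetric. Hence $\rho(h)\ge1/f_*$. ∎

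### B.4 Proof of Corollary 3

1. We have $|q-r|=|\sin(\varphi(q)+\varphi(r))\sin(\varphi(q)-\varphi(r))|$. So $F(q,r)\le1-(q-r)^2$.
2. As $r$ varies, $\varphi(r)$ fills $(0,\pi/2)$. Covering this interval by $M$ intervals of equal radius requires radius at least $\pi/(4M)$. Equality is attained by rounding $\varphi(r)$ to the nearest of the angles $(2m-1)\pi/(4M)$, $1\le m\le M$.
3. Such a rule jumps from $0$ to $1$ at some $r_0\in(0,1)$, and $f_*=\min\{r_0,1-r_0\}$.
4. As $r\to0$, $F(h(r),r)\to1-h(0+)\le1-\varepsilon$. For clipped IDS, $|\varphi(h(r))-\varphi(r)|\le\varphi(\varepsilon)$ for all $r$, and $\cos^2\varphi(\varepsilon)=1-\varepsilon$. ∎

## C Proof of Theorem 4

For $x\in(0,1)$, put

$$r(x)=\frac{\sqrt x}{1+\sqrt x},\qquad f(x)=\sqrt x\,\frac{h(r(x))}{1-h(r(x))}\in[0,\infty].$$

Let $X$ be the set of $x$ such that $h$ is continuous at $r(x)$. Its complement in $(0,1)$ is countable. We must show that $f(x)=x$ on $X$.

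**Step 1: a family of instances.** Let $K\in\{3,4\}$, and let $x_2,\dots,x_K\in X$ be distinct with sum $1$. Set

$$n_1=1,\qquad n_j=\sqrt{x_j},\qquad \theta_1=0,\qquad \theta_j=-\sqrt{2(1+1/n_j)}.$$

The means are distinct, $\Gamma(n)=1$, and every pair is binding. If $\Gamma(y)\ge1$, then

$$\sum_a\frac{n_a^2}{y_a}=\sum_{j\ge2}x_j\Big(\frac1{y_1}+\frac1{y_j}\Big)\le\sum_{j\ge2}x_j\Big(1+\frac1{n_j}\Big)=|n|.$$

Consequently,

$$\sum_a\frac{(y_a-n_a)^2}{y_a}\le|y|-|n|.\tag{8}$$

In particular, $T^*=|n|$.

**Step 2: optimality forces convergence.** Put $\lambda=\log(1/\delta)$. By Markov's inequality, $\tau_\delta\le\lambda^2$ with probability tending to one. Apply Lemma 6 with $T=\lceil\lambda^2\rceil$. With probability tending to one, the stopping condition then implies that the reported arm is correct and that $\Gamma(N_{\tau_\delta})\ge(1-o(1))\lambda$.

On this event $\tau_\delta/\lambda\ge T^*-o(1)$. The assumed bound on the expectation gives $\tau_\delta/\lambda\to T^*$ in probability. Applying (8) to $y=N_{\tau_\delta}/\Gamma(N_{\tau_\delta})$ yields $N_{\tau_\delta}/\lambda\to n$ in probability.

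Use this conclusion for $\lambda$ in a finite, arbitrarily fine grid of multiples of a horizon $T$. Since the counts are nondecreasing in time,

$$\max_{T\le t\le2T}\Big\|\frac{N_t}t-\frac n{T^*}\Big\|_\infty\to0\quad\text{in probability}.$$

**Step 3: a functional equation.** By Step 2 and Lemma 6, with probability tending to one the leader is arm $1$ throughout $[T,2T)$. Each of these rounds with challenger $j$ has $h_t=h(r(x_j))+o(1)$. Let $m_j$ be the number of such rounds. Property (b) gives

$$\frac{Tn_j}{T^*}=m_j\big(1-h(r(x_j))\big)+o(T),\qquad \frac T{T^*}=\sum_jm_j\,h(r(x_j))+o(T).$$

The first equation shows that $h(r(x_j))<1$. Eliminating $m_j$ gives

$$\sum_{j=2}^Kf(x_j)=1.\tag{9}$$

**Step 4: solving the equation.** Every point of $X$ belongs to a triple allowed in Step 1, so $f$ is finite on $X$. Comparing (9) for $K=3$ and $K=4$ gives

$$f(x)+f(y)=1-f(1-x-y)=f(x+y)$$

for almost every $(x,y)$ with $x,y>0$ and $x+y<1$. By continuity, $f(x)+f(y)=f(x+y)$ whenever $x$, $y$ and $x+y$ lie in $X$.

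Since the complement of $X$ is countable, there is $x_0\in(0,1)$ all of whose rational multiples in $(0,1)$ lie in $X$. On this dense set, additivity gives $f(x)=\alpha x$ for a constant $\alpha$. Continuity extends this to $X$, and (9) gives $\alpha=1$. ∎

## D Proof of Theorem 5

Let $w_a$ be the largest value of $1/c_{ij}$ over the pairs containing $a$, and put $W=|w|$. Any $n$ with $\Gamma(n)\ge1$ has $n_a\ge w_a$, and $\Gamma(2w)\ge1$. Hence

$$W\le T^*\le2W.\tag{10}$$

### D.1 Existence

By Theorem 2, $T_\beta\le T^*/\min\{\beta,1-\beta\}$. Section B.2 and uniqueness of the equilibrium then show that $\beta\mapsto n^\beta$ is continuous.

The top arms hold a share $\beta$ of $|n^\beta|$. So the left side of (2) is smaller than the right side when $\beta/(1-\beta)<K^{-1/2}$, and larger when $\beta/(1-\beta)>K^{1/2}$. A balanced $\beta$ therefore exists, and all balanced values lie in a compact subset of $(0,1)$ that depends only on $K$.

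### D.2 Upper bound

Let $\beta$ be balanced, and put $n=n^\beta$ and $R=T_\beta/W$. By (10), it suffices to bound $R$. Exchanging the roles of $I$ and $J$ if necessary, assume $\beta\le1/2$.

On a binding pair,

$$\min\{n_i,n_j\}\le2/c_{ij}\le2\min\{w_i,w_j\}.\tag{11}$$

Let $E^-$ be the set of binding pairs with $n_j<n_i$, and let $E^+$ be the set of the other binding pairs. By (1) and (11),

$$\mu(E^-)\le\sum_{j\in J}\frac{2w_j}{1-\beta},\qquad \mu(E^+)\le\sum_{i\in I}\frac{2w_i}\beta.$$

Hence $\mu(E^-)\le4W$ and $\beta\le2/R$. We may assume $R\ge32$, so that $\beta\le1/16$.

Let $V^2$ be the common value of the two sides of (2). We have $n_i\le n_j$ on $E^+$ and $n_i\le V$ on $E^-$. Therefore

$$V^2=\beta\sum\mu_{ij}n_i\le\beta\sum\mu_{ij}n_j+4\beta WV=\frac\beta{1-\beta}V^2+4\beta WV,$$

which gives

$$V\le5\beta W.\tag{12}$$

We now bound $V$ from below in two ways. First, the Cauchy–Schwarz inequality gives $V\ge T_\beta/(2\sqrt{K-k})$. With (12) and $\beta\le2/R$, this yields $R^4\le400(K-k)$.

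Second, draw a pair with probabilities $\mu_{ij}/T_\beta$. By (1), the marginal probabilities are $n_i/(\beta T_\beta)$ and $n_j/((1-\beta)T_\beta)$. Thus

$$\mathbb P(E^-)\le\frac18,\qquad \mathbb P\Big(n_i<\frac{\beta T_\beta}{4k}\Big)\le\frac14,\qquad \mathbb P\Big(n_j<\frac{Rw_j}8\Big)\le\frac14.$$

With probability at least $3/8$, none of these events occurs. In that case (11) gives

$$n_j\ge\frac{Rw_j}8\ge\frac{Rn_i}{16}\ge\frac{R\beta T_\beta}{64k}.$$

It follows that

$$V^2=(1-\beta)\sum\mu_{ij}n_j\ge\frac{3R^3\beta W^2}{1024\,k}.$$

With (12) and $\beta\le2/R$, this yields $R^4\le(51200/3)\,k<12^4k$. In every case, $R\le32\min\{k,K-k\}^{1/4}$.

### D.3 Lower bound

Put $m=k-1$, and let $\theta^0$ consist of four groups of arms.

| Group | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Mean | $3$ | $1$ | $-1$ | $-3$ |
| Number of arms | $m$ | $1$ | $m$ | $m$ |
| $w_a$ | $1/8$ | $1/2$ | $1/2$ | $1/8$ |

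Groups 1 and 2 form $I$. By (10), $T^*(\theta^0)\le3m/2+1\le5m/2$.

Let $n$ be any equilibrium for $\theta^0$ under a fixed coin $\beta$, and suppose that it satisfies (2). By Section B.2, it takes common values $y_1,y_2,y_3,y_4$ on the four groups.

We have $y_1,y_4\ge1/8$. Pairs between groups 1 and 4 have $c_{ij}=18>1/y_1+1/y_4$, so they are not binding. Hence group 1 is paired only with group 3, and group 4 only with group 2. By (1),

$$y_3\ge\frac{1-\beta}\beta\,y_1,\qquad y_2\ge\frac\beta{1-\beta}\,m\,y_4.$$

Multiplying gives $y_2y_3\ge m/64$. Condition (2) gives $y_2\le\sqrt m\,(y_3+y_4)$. Therefore $(y_3+y_4)^2\ge\sqrt m/64$, and

$$\frac{|n|}{T^*(\theta^0)}\ge\frac{m(y_3+y_4)}{5m/2}\ge\frac{m^{1/4}}{20}\ge\frac{(k/2)^{1/4}}{20}>\frac{k^{1/4}}{24}.\tag{13}$$

Finally, take instances with distinct means in $[-4,4]$ that converge to $\theta^0$. Suppose that each had a balanced coin with $T_\beta<k^{1/4}T^*/24$. These equilibria are bounded, and by Section D.1 the coins lie in a compact subset of $(0,1)$. By Section B.2, a subsequence converges to an equilibrium for $\theta^0$ that satisfies (2) and contradicts (13). So one of these instances has the property claimed in part 2. ∎
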